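# LANDSCAPE DUALITY OF NONLINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The depth of order 0 of a function is the largest climb needed to connect one of its sublevel sets, and the depth of order $k$ is the corresponding quantity for $k$-dimensional holes. We consider a nonlinear program with $m$ constraints whose Lagrangians have compact sublevel sets. It is shown that the depth of order $k$ of the program is at most the supremum, over the multipliers, of the sum of the depths of orders $k,\dots,k+m$ of the unconstrained Lagrangian. Conversely, the depth of order $k$ of each Lagrangian is at most the sum of the primal depths of orders $k-m,\dots,k$, each maximized over the right-hand side, with the duality gap counted as order $-1$. Both estimates are sharp for all $k$ and $m$. They need no convexity, differentiability or constraint qualification.

We then characterize the linear constraints under which separable programs have only shallow local minima. Let a sum of lower semicontinuous functions of one variable, each within $\rho$ of a convex function, be minimized over a box subject to $Ax=b$. Let $c$ be the largest size of a minimal dependent set of columns of $A$. All depths are at most $c!\,\rho$, whatever the numbers of variables and equations, and depth $c\rho$ occurs for every $A$. For network flow problems the worst case is $2^{\Theta(c)}\rho$.

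AMS (MOS) Subject Classifications: 90C26, 90C46, 55N31, 05B35

Key Words: Nonconvex programming, duality, local minima, separable programming, circuits

## 1. Introduction

This paper concerns the nonlinear programs

$$(\mathrm P_y)\qquad \underset{x}{\text{minimize}}\ \ f(x)\qquad\text{subject to}\quad y-g(x)\in K$$

with right-hand side $y\in R^m$, and their Lagrangians $L_u(x):=f(x)+u^Tg(x)$. Here $f:R^n\to R\cup\{+\infty\}$ is lower semicontinuous and not identically $+\infty$, $g:R^n\to R^m$ is continuous, and $K$ is a closed convex cone containing no line. The choice $K=R^p_+\times\{0\}$ gives $p$ inequalities and $m-p$ equations. For differentiable data the Wolfe dual [22] is

$$(\mathrm D_y)\qquad \underset{(x,u)}{\text{maximize}}\ \ L_u(x)-u^Ty\qquad\text{subject to}\quad \nabla L_u(x)=0,\ \ u\in K^*,$$

where $K^*$ is the dual cone. Let $\Lambda$ be the interior of $K^*$. We assume throughout that

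$$(\mathrm A)\qquad\text{the sublevel sets of } L_u \text{ are compact for each } u\in\Lambda .$$

This is automatic when $f$ is finite only on a bounded set.

Fujiwara, Han and Mangasarian [12] studied Karush-Kuhn-Tucker points with strict complementarity and a nonsingular Hessian of the Lagrangian. They found that positive definiteness of this Hessian splits into a primal condition along the constraint surface and a dual condition across it. An inertia formula [15] and a local duality theory for semidefinite constraints [19] followed. All of these results concern a single point. We take up the global question: how are the local minima of a constrained problem, and the climb needed to leave them, related to the shape of its unconstrained Lagrangians?

In Section 2 we measure this shape by depths of orders $k=0,1,\dots$ (Definition 2.1). Write $\alpha_k(y)$ for the depths of $(\mathrm P_y)$, $\alpha_{-1}(y)$ for its duality gap and $\beta_k(u)$ for the depths of $L_u$. Under (A) we prove (Theorem 2.2)

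$$\alpha_k(y)\le\sup_{u\in\Lambda}\sum_{j=k}^{k+m}\beta_j(u),\qquad\qquad \beta_k(u)\le\sum_{j=k-m}^{k}\sup_y\alpha_j(y).$$

Thus, up to a factor $m+1$, the Lagrangians are all shallow exactly when the primal problems are all shallow and their duality gaps are all small (Corollary 2.5). This is a global and quantitative counterpart of the splitting in [12]. For twice continuously differentiable data, the $\beta_j$ are bounded by differences of the Wolfe dual objective between points with consecutive Hessian indices (Theorem 2.6). Both inequalities are attained for arbitrary prescribed values of their terms (Theorem 2.8).

In Section 3 we turn to separable objectives on a box, with terms of nonconvexity at most $\rho$, subject to $Ax=b$. The Shapley-Folkman estimate of Aubin and Ekeland [2] and its refinements [20,5] bound the duality gap in terms of the number of coupling constraints; see [10] for recent work under smoothness assumptions. These estimates concern optimal values and say nothing about local minima. Our first inequality has quantities of the same kind on both sides, so it can be iterated. The outcome (Theorem 3.6 and Corollary 3.7) is that the governing parameter is the size $c$ of the largest circuit of $A$: the worst depth lies between $c\rho$ and $c!\,\rho$, however many constraints there are. For networks the worst case lies between $2^{\lfloor c/12\rfloor}\rho$ and $2^c\rho$ (Theorem 3.8), so no bound polynomial in $c$ is possible.

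Several ingredients come from elsewhere. The depth of order 0 is familiar from simulated annealing [14]. In general a depth is the length of a longest bar in reduced persistent cohomology, a variant of the boundary depth [21]. Agrachev [1] computed the topology of systems of quadratic constraints from their multipliers, and our Lemma 2.4 is a computation of the kind underlying the Fourier-Sato transform [17]. Persistence of linear combinations of functions is studied in [4,9]; a qualitative relative of Corollary 2.5 is the vanishing criterion [4, Proposition 4.4]. The loss of one step per dimension, as in Lemma 2.3, is used in [13]. Circuits and treedepth were linked for integer programming in [8].

A few words on notation. We write $\{\varphi\le t\}$ for a sublevel set. Cohomology is Čech (equivalently, sheaf) cohomology with coefficients in $Z_2$. A tilde denotes reduced groups, with $\tilde H^k(\emptyset)=0$ for $k\ge0$, and a subscript $c$ denotes compact supports. For closed subsets $Q\subset P$ of a locally compact space we put $H_c^*(P,Q):=H_c^*(P\setminus Q)$. We identify $R^n$ topologically with the interior of a closed ball $B$. For $P\subset B\times Y$ and $y\in Y$ we put $P_y:=\{x\mid (x,y)\in P\}$.

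## 2. Two-sided estimates between the depths of a program and of its Lagrangians

**Definition 2.1** Let $\varphi:R^n\to R\cup\{+\infty\}$ have compact sublevel sets and let $k\ge0$. The *depth of order* $k$, written $\Delta_k(\varphi)$, is the infimum of the $\delta>0$ such that the restriction

$$\tilde H^k(\{\varphi\le t+\delta\})\to\tilde H^k(\{\varphi\le t\})$$

is zero for every $t$. It is $+\infty$ if there is no such $\delta$. We put $\Delta(\varphi):=\sup_k\Delta_k(\varphi)$.

For $k=0$ the condition says that $\{\varphi\le t\}$ lies in one connected component of $\{\varphi\le t+\delta\}$. All depths of a convex function are zero. Changing the finite values of $\varphi$ by at most $\epsilon$ changes each depth by at most $2\epsilon$.

Let $f_y$ equal $f$ on the feasible set of $(\mathrm P_y)$ and $+\infty$ elsewhere. Its sublevel sets are compact, because $f_y\ge L_u-u^Ty$ for $u\in\Lambda$. Put

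$$p(y):=\inf f_y,\qquad \theta(u):=\inf L_u,\qquad d(y):=\sup_{u\in\Lambda}\big(\theta(u)-u^Ty\big).$$

The function $\theta$ is finite on $\Lambda$, and $d\le p$. Since $\theta$ is concave, the supremum over $K^*$ is the same, so $d(y)$ is the usual Lagrangian dual value. Define

$$\alpha_k(y):=\Delta_k(f_y),\quad \beta_k(u):=\Delta_k(L_u)\quad(k\ge0),\qquad \alpha_{-1}(y):=p(y)-d(y).$$

The gap $\alpha_{-1}(y)$ is read as $0$ when $d(y)=+\infty$. It is $+\infty$ when $(\mathrm P_y)$ is infeasible and $d(y)$ is finite. We set $\beta_{-1}:=0$, and $\alpha_k:=0$ for $k<-1$.

**Theorem 2.2** (Landscape duality) Let (A) hold. For all $y\in R^m$ and $k\ge-1$,

$$\alpha_k(y)\le\sup_{u\in\Lambda}\ \sum_{j=k}^{k+m}\beta_j(u).\tag{2.1}$$

For all $u\in\Lambda$ and $k\ge0$,

$$\beta_k(u)\le\sum_{j=k-m}^{k}\ \sup_{y\in R^m}\alpha_j(y).\tag{2.2}$$

The ranges of summation reflect the fact that restricting a quadratic form to a subspace of codimension $m$ lowers its index by at most $m$. We shall use the following standard facts [6; 17, Chapters II and III].

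(T1) For compact $S\subset R^n$ and $k\ge0$ there is a natural isomorphism $H^{k+1}(B,S)\cong\tilde H^k(S)$. Also $H^0(B,S)\neq0$ if and only if $S=\emptyset$.

(T2) Let $\pi:Z\to Y$ be a continuous map of locally compact subsets of Euclidean spaces, and let $\mathcal F$ be a sheaf on $Z$. There is a spectral sequence, natural in $\mathcal F$,
$$E_2^{p,q}=H_c^p(Y;R^q\pi_!\mathcal F)\ \Longrightarrow\ H_c^{p+q}(Z;\mathcal F).$$
The stalk of $R^q\pi_!\mathcal F$ at $y$ is $H_c^q(\pi^{-1}(y);\mathcal F)$. If $Y$ is open in $R^m$, then $E_2^{p,q}=0$ for $p>m$.

(T3) If $U$ is a relatively open convex set and $U'$ is a nonempty convex set open in $U$, then $H_c^*(U\setminus U')=0$.

(T4) The cohomology of a decreasing intersection of compact sets is the direct limit of their cohomologies.

**Lemma 2.3** (Passage from fibers to the total space) Let $Y\subset R^m$ be open, let $r$ be an integer, and let $(P^0,Q^0)\subset\dots\subset(P^{m+1},Q^{m+1})$ be pairs of closed subsets of $B\times Y$. Suppose that the restriction

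$$H^{r-m+i}(P^{i+1}_y,Q^{i+1}_y)\to H^{r-m+i}(P^i_y,Q^i_y)$$

is zero for all $y\in Y$ and $i=0,\dots,m$. Then $H_c^r(P^{m+1},Q^{m+1})\to H_c^r(P^0,Q^0)$ is zero.

**Proof** Let $\mathcal F^i$ be the kernel of the restriction from the constant sheaf on $P^i$ to that on $Q^i$, both extended by zero to $B\times Y$. The maps in the statement are induced by the restriction morphisms $\mathcal F^{i+1}\to\mathcal F^i$.

Apply (T2) to the projection onto $Y$. Each $H_c^r(P^i,Q^i)$ has a natural filtration $F^0\supset\dots\supset F^{m+1}=0$, where $F^0$ is the whole group and $F^p/F^{p+1}$ is a natural subquotient of $E_2^{p,r-p}$. For $p=m-i$, the morphism $R^{r-p}\pi_!\mathcal F^{i+1}\to R^{r-p}\pi_!\mathcal F^i$ vanishes on every stalk and is therefore zero. Hence restriction from the pair $i+1$ to the pair $i$ carries $F^{m-i}$ into $F^{m-i+1}$. The composite for $i=m,\dots,0$ carries $F^0$ into $F^{m+1}=0$. $\square$

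**Lemma 2.4** (Recovery of the primal sublevel sets from the Lagrangian) Let $S_t:=\{f_0\le t\}$ and $W_t:=\{(x,u)\in R^n\times\Lambda\mid L_u(x)\le t\}$. Then $W_t$ is closed in $B\times\Lambda$, and there are isomorphisms

$$H_c^{r}(B\times\Lambda,W_t)\cong H^{r-m}(B,S_t)$$

that commute with restriction in $t$.

**Proof** Each point of $\Lambda$ is interior to a simplex contained in $\Lambda$. For $u$ in this simplex, $L_u$ is at least the minimum of the Lagrangians at the vertices. By (A), the sets $\{L_u\le t\}$ are therefore bounded locally uniformly in $u$. Since $L_u(x)$ is jointly lower semicontinuous, $W_t$ is closed in $B\times\Lambda$.

We have $\sup_{u\in\Lambda}L_u(x)=f_0(x)$, so $S_t\times\Lambda\subset W_t$. Project $Z:=W_t\setminus(S_t\times\Lambda)$ to $R^n$. The fiber over $x\in S_t$ is empty. The fiber over $x\notin S_t$ is the complement in $\Lambda$ of the nonempty open convex set $\{u\in\Lambda\mid L_u(x)>t\}$. By (T3) and (T2), $H_c^*(Z)=0$. The exact sequence of a triple now gives

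$$H_c^r(B\times\Lambda,W_t)\cong H_c^r\big((B\setminus S_t)\times\Lambda\big)\cong H^{r-m}(B,S_t),$$

where the second step uses that $\Lambda$ is homeomorphic to $R^m$. Both isomorphisms are natural. $\square$

**Proof of (2.1)** Replacing $g$ by $g-y$, we may take $y=0$. Assume that the right side $M$ of (2.1) is finite. Let $\epsilon>0$ and $\delta:=M+3(m+1)\epsilon$. If $k\ge0$, let $t$ be arbitrary. If $k=-1$, we may assume $d(0)<+\infty$, and we take $t:=d(0)$.

For $v\in\Lambda$ define levels

$$t_0(v):=t,\qquad t_{i+1}(v):=t_i(v)+\beta_{k+i}(v)+3\epsilon\qquad(i=0,\dots,m).$$

They are all at most $t+\delta$. By the local boundedness in the proof of Lemma 2.4, $v$ has a neighborhood $N(v)$ such that $|L_u(x)-L_v(x)|\le\epsilon$ whenever $u\in N(v)$ and one of these two values is at most $t+\delta$. For $u\in N(v)$ we then have

$$\{L_u\le t_i(v)\}\subset\{L_v\le t_i(v)+\epsilon\}\subset\{L_v\le t_{i+1}(v)-\epsilon\}\subset\{L_u\le t_{i+1}(v)\}.$$

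The two middle levels differ by more than $\beta_{k+i}(v)$. Thus, by (T1), the restriction

$$H^{k+i+1}(B,\{L_u\le t_{i+1}(v)\})\to H^{k+i+1}(B,\{L_u\le t_i(v)\})\tag{2.3}$$

is zero when $k+i\ge0$. It is also zero when $k+i=-1$, because then $\theta(u)\le d(0)=t$ and both groups vanish.

Choose a locally finite cover of $\Lambda$ by compact sets $N_a\subset N(v_a)$, and put

$$P^i:=B\times\Lambda,\qquad Q^i:=\bigcup_a\big(W_{t_i(v_a)}\cap(B\times N_a)\big).$$

The $Q^i$ are closed and increasing, $Q^0=W_t$, and $Q^{m+1}\subset W_{t+\delta}$. Each fiber $Q^i_u$ is the largest of finitely many sublevel sets of $L_u$. So it equals $\{L_u\le t_i(v_a)\}$ for some $a$ with $u\in N_a$, and $Q^{i+1}_u$ contains $\{L_u\le t_{i+1}(v_a)\}$. The restriction between these fibers therefore factors through (2.3).

Lemma 2.3 with $r=k+m+1$, followed by Lemma 2.4, shows that

$$H^{k+1}(B,S_{t+\delta})\to H^{k+1}(B,S_t)$$

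is zero. For $k\ge0$ this gives $\alpha_k(0)\le\delta$. For $k=-1$ it gives $S_{t+\delta}\ne\emptyset$, since otherwise the map would be the identity of $Z_2$; hence $p(0)\le d(0)+\delta$. Now let $\epsilon\to0$. $\square$

**Proof of (2.2)** Fix $u\in\Lambda$ and put $a_j:=\sup_y\alpha_j(y)$. We may assume that $a_{k-m},\dots,a_k$ are finite. Define

$$C_t:=\{y\mid d(y)+u^Ty\le t\},\qquad E_t:=\{(x,y)\mid f_y(x)+u^Ty\le t\}.$$

The set $C_t$ is closed and convex. It is bounded, because its points satisfy $(u-v)^Ty\le t-\theta(v)$ at the vertices $v$ of a simplex in $\Lambda$ with $u$ in its interior. Weak duality gives $E_t\subset B\times C_t$. Furthermore

$$E_t=\{(x,g(x)+z)\mid z\in K,\ L_u(x)+u^Tz\le t\}.$$

Since $u^Tz\ge\eta|z|$ on $K$ for some $\eta>0$, the set $E_t$ is compact. Shrinking $z$ to $0$ deforms it onto a copy of $\{L_u\le t\}$.

Only levels $t\ge\theta(u)$ need attention. For these, $B\times C_t$ is nonempty and contractible, so that, naturally in $t$,

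$$H^{k+1}(B\times C_t,E_t)\cong\tilde H^k(\{L_u\le t\}).\tag{2.4}$$

The fiber of this pair over $y$ is $(B,\{f_y\le t-u^Ty\})$ if $y\in C_t$, and is empty otherwise.

Let $\epsilon>0$, $t_0:=t$, $t_{i+1}:=t_i+a_{k-m+i}+\epsilon$, and $(P^i,Q^i):=(B\times C_{t_i},E_{t_i})$. We check the hypothesis of Lemma 2.3 with $Y=R^m$ and $r=k+1$. Put $j:=k-m+i$, so that the relevant degree is $j+1$. If $y\notin C_{t_i}$ or $j<-1$, the target group is zero. If $y\in C_{t_i}$ and $j\ge0$, the map is zero because $t_{i+1}-t_i>\alpha_j(y)$. If $y\in C_{t_i}$ and $j=-1$, then

$$p(y)\le d(y)+a_{-1}<t_{i+1}-u^Ty,$$

so $Q^{i+1}_y$ is nonempty and the source group is zero. Lemma 2.3 and (2.4) give $\beta_k(u)\le a_{k-m}+\dots+a_k+(m+1)\epsilon$. Let $\epsilon\to0$. $\square$

**Corollary 2.5** (Equivalence of Lagrangian depth with primal depth and duality gap) Let (A) hold. Let $\alpha$ be the supremum of $\alpha_k(y)$ over $k\ge-1$ and $y\in R^m$, and let $\beta$ be the supremum of $\beta_k(u)$ over $k\ge0$ and $u\in\Lambda$. Then

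$$\frac{\alpha}{m+1}\le\beta\le(m+1)\alpha .$$

If merely $\beta_0,\dots,\beta_m$ vanish on $\Lambda$, then no $(\mathrm P_y)$ has a duality gap, and every strict local minimizer of $(\mathrm P_y)$ is global.

**Proof** Only the last assertion needs comment. By (2.1) and (T4), the nonempty sublevel sets of $f_y$ are connected. A strict local minimizer is isolated in its own sublevel set, so it is the only point of that set. $\square$

The higher orders are needed even if one cares only about local minima. Consider on $R^2$ the example

$$\text{minimize}\ \ (x_1^2+x_2^2-1)^2\qquad\text{subject to}\quad x_1=0 .$$

For $u\ne0$, the stationary points of $L_u$ lie on the $x_1$-axis. A local minimizer must have $|x_1|\ge1$, and only one stationary point does. The nonempty sublevel sets of $L_0$ are a circle, annuli and discs. Hence $\beta_0(u)=0$ for all $u$. Nevertheless $\alpha_0(0)=1$. The obstacle between the two primal solutions appears in the Lagrangian as $\beta_1(0)=1$.

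We next locate the $\beta_j$ in the Wolfe dual. Say that a dual feasible point $(x,u)$ has *type* $j$ if $\nabla^2L_u(x)$ has at most $j$ negative eigenvalues and at least $j$ nonpositive ones.

**Theorem 2.6** (Depths and the inertia of the Hessian of the Lagrangian) Let $f$ and $g$ be twice continuously differentiable on $R^n$ and let (A) hold. If $u\in\Lambda$ and $\beta_j(u)>\delta>0$, then there are dual feasible points $(x,u)$ of type $j$ and $(x',u)$ of type $j+1$ with $L_u(x')-L_u(x)\ge\delta$. In particular, if the Hessian has at most $\nu$ nonpositive eigenvalues at every dual feasible point, the terms of (2.1) with $j\ge\nu$ vanish.

**Proof** Choose $t$ such that $\tilde H^j(\{L_u\le t+\delta\})\to\tilde H^j(\{L_u\le t\})$ is nonzero. Choose $T$ such that $\{L_u\le T\}$ contains a closed Euclidean ball $G$ containing $\{L_u\le t+\delta\}$. For $0<\epsilon<\delta/2$, take a smooth Morse function $\psi$ that is everywhere within $\epsilon$ of $L_u$, together with its first and second derivatives [16]. Then

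$$\{L_u\le t\}\subset\{\psi\le t+\epsilon\}\subset\{\psi\le t+\delta-\epsilon\}\subset\{L_u\le t+\delta\}\subset G\subset\{\psi\le T+\epsilon\}.$$

The second and third sets have nonzero $\tilde H^j$. So $\psi$ has a critical point of index $j$ with value at most $t+\epsilon$. Restriction from the last set to the third is zero on $\tilde H^j$, so this pair has nonzero $H^{j+1}$. Hence $\psi$ has a critical point of index $j+1$ with value in $[t+\delta-\epsilon,T+\epsilon]$. As $\epsilon\to0$ these points stay in a compact set, and their cluster points have the required properties. $\square$

The following lemma will be used to show sharpness, and again in Section 3.

**Lemma 2.7** (Cellular model of sublevel sets) On a finite complex of convex polytopes let $\varphi=\ell+w$. Suppose that $\ell$ is affine on each closed cell $\sigma$, that $w$ equals a constant $w_\sigma$ on the relative interior of $\sigma$, and that $w_{\sigma'}\le w_\sigma$ for $\sigma'\subset\sigma$. Let $X_t$ be the subcomplex of cells with $w_\sigma+\max_\sigma\ell\le t$. Then the inclusion $X_t\subset\{\varphi\le t\}$ induces an isomorphism in cohomology.

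**Proof** If $\sigma$ is not in $X_t$, then $\{\varphi\le t\}$ meets its relative interior in the complement of a nonempty relatively open convex set. By (T3) and induction over the skeleta, $H_c^*(\{\varphi\le t\}\setminus X_t)=0$. $\square$

**Theorem 2.8** (Sharpness of both estimates) Let $m\ge1$, and let nonnegative numbers $a_{-1},a_0,a_1,\dots$ be given.

(a) For each $k\ge-1$ there is a program with $m$ equations, satisfying (A), such that $\beta_j(u)\le a_j$ for all $j\ge0$ and all $u$, and $\alpha_k(0)=\sum_{j=\max(k,0)}^{k+m}a_j$.

(b) For each $k\ge0$ there is a program with $m$ equations, satisfying (A), such that $\alpha_j(y)\le a_j$ for all $j\ge-1$ and all $y$, and $\beta_k(0)=\sum_{j=\max(k-m,-1)}^{k}a_j$.

**Proof** By Theorem 2.2 it is enough to obtain "$\ge$" in the two equalities.

(a) Let $n:=k+m+1$ and $P:=\{x\in R^n\mid\sum|x_i|\le1\}$. Put $s_0:=0$ and $s_{j+1}:=s_j+a_j$. Let $f=s_j$ on the relative interior of each $j$-dimensional face of $P$, including $P$ itself, and let $f=+\infty$ off $P$. Let $g(x)$ consist of the last $m$ coordinates.

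Apply Lemma 2.7 with $\ell=u^Tg$. A reduced cellular $j$-cycle of $X_t$ lies in the subcomplex of faces with $\max\ell\le t-s_j$. By the same lemma with $w=0$, that subcomplex has the homology of the convex set $P\cap\{\ell\le t-s_j\}$. So the cycle bounds a $(j+1)$-chain there, and this chain lies in $X_{t+a_j}$. Hence $\beta_j(u)\le a_j$.

For $k\ge0$, the feasible set at $y=0$ is a $(k+1)$-dimensional polytope, with $f\le s_k$ on its relative boundary and $f=s_n$ on its relative interior. Thus $\alpha_k(0)\ge s_n-s_k$. For $k=-1$ we have $p(0)=s_m$, while evaluation at the vertices gives $d(0)\le0$.

(b) Put $q:=\min(m,k+1)$ and $r:=k+1-q$. It suffices to use $q$ equations, since appending zero components to $g$ only adds right-hand sides with $p=d=+\infty$. Let $P\subset R^q$ be a $q$-simplex, let $\pi$ be the nearest point map onto $P$, and let $I:=[0,1]^r$. The set

$$X:=\{x\in R^q\mid |x-\pi(x)|\le1\}\times I$$

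is a convex body of dimension $k+1$. Put $s_{-1}:=0$ and $s_{i+1}:=s_i+a_{i+r}$ for $-1\le i<q$. Let $f=0$ on $\partial X$ and $f=+\infty$ off $X$. At an interior point $(x,z)$ let $f=s_i$, where $i$ is the dimension of the smallest face of $P$ containing $\pi(x)$. Let $g(x,z):=x-\pi(x)$.

For $0\le t<s_q$, the set $\{f\le t\}$ contains the $k$-sphere $\partial X$ and omits an interior point of $X$, so it retracts onto $\partial X$. Thus $\beta_k(0)\ge s_q$, which is the required sum.

For $|y|>1$ we have $p(y)=d(y)=+\infty$, since $\theta(u)\ge-|u|$. For $|y|\le1$ we have $d(y)\ge0$, while $p(y)=0$ if $r\ge1$ and $p(y)\le a_{-1}$ if $r=0$. Hence $\alpha_{-1}(y)\le a_{-1}$.

For $|y|\le1$ the feasible set is a translate of $\sigma\times I$, where $\sigma$ is the face of $P$ on which $y^Tx$ is maximal. If $|y|=1$, then $f$ vanishes on it. If $|y|<1$ and $s_i\le t<s_{i+1}$, the sublevel set is a translate of

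$$(\sigma\times\partial I)\cup(\sigma^{(i)}\times I),$$

where $\sigma^{(i)}$ is the $i$-skeleton and $\sigma^{(-1)}=\emptyset$. The pairs $(\sigma,\sigma^{(i)})$ and $(I,\partial I)$ have cohomology only in degrees $i+1$ and $r$ respectively. So this sublevel set has reduced cohomology only in degree $i+r$. All other sublevel sets are empty or convex. Since $s_{i+1}-s_i=a_{i+r}$, we obtain $\alpha_j(y)\le a_j$ for $j\ge0$. $\square$

## 3. Characterization of linear constraints under which separable programs have shallow local minima

In this section we consider the separable program

$$(\mathrm S)\qquad\text{minimize}\ \ F(x):=\sum_{i=1}^nf_i(x_i)\qquad\text{subject to}\quad Ax=b,\ \ x_i\in I_i\ \ (i=1,\dots,n).$$

Each $I_i$ is a compact interval, possibly a single point, and each $f_i:I_i\to R$ is lower semicontinuous. We say that (S) has *nonconvexity at most* $\rho$ if there are convex functions $\psi_i$ with $\psi_i\le f_i\le\psi_i+\rho$ on $I_i$. The depths of (S) are those of the function equal to $F$ on the feasible set and to $+\infty$ elsewhere.

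**Definition 3.1** The number $\Gamma(A)$ is the supremum of the depths, of all orders $k\ge0$, of the programs (S) with matrix $A$ and nonconvexity at most 1.

By translation we may take $b=0$. So $\Gamma(A)$ depends only on the subspace $V=\ker A$, and we also write $\Gamma(V)$. By scaling, a program of nonconvexity at most $\rho>0$ has depths at most $\Gamma(A)\rho$. The next result states what this means for the program.

**Theorem 3.2** (Escape from local minima and partial dualization) Let (S) have nonconvexity at most $\rho>0$.

(a) Suppose the $f_i$ are continuous, $x$ is feasible and $\epsilon>0$. Then $x$ is joined to each global solution by a feasible path on which $F<F(x)+\Gamma(A)\rho+\epsilon$.

(b) Add $r$ arbitrary linear equations or inequalities to (S), and suppose the result is feasible. If only these are dualized, the duality gap is at most $r\,\Gamma(A)\rho$.

**Proof** (a) By the bound on the depth of order 0, the two points lie in one component of the feasible part of $\{F<F(x)+\Gamma(A)\rho+\epsilon\}$. This set is relatively open in a polytope, so its components are path connected.

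(b) Adding a linear function to $F$ preserves separability and the bound $\rho$. Each Lagrangian therefore has depths at most $\Gamma(A)\rho$. Apply (2.1) with $k=-1$. $\square$

To estimate $\Gamma$ we need a consequence of the Künneth formula for persistence (see [18]), whose short proof we include.

**Lemma 3.3** (Depth of a sum in independent variables) Let $\varphi_1,\varphi_2$ be continuous and piecewise linear on nonempty convex polytopes, and $+\infty$ elsewhere. Then $\varphi(x^1,x^2):=\varphi_1(x^1)+\varphi_2(x^2)$ satisfies $\Delta(\varphi)\le\max\{\Delta(\varphi_1),\Delta(\varphi_2)\}$.

**Proof** Subdivide each domain into cells on which $\varphi_i$ is affine, and give a cell the level $\max\varphi_i$. By Lemma 2.7 the resulting filtered chain complex computes the depths.

By the normal form for finite filtered complexes over a field [3], this complex is a direct sum of filtered complexes, each spanned by a single cycle or by a pair $e,\partial e$. The domain is contractible, so there is exactly one single cycle. Its level is $\min\varphi_i$, because a lowest vertex never bounds. An inclusion of nonempty subcomplexes is zero on reduced homology exactly when it has rank one on total homology. Consequently the levels of $e$ and $\partial e$ in each pair differ by at most $\Delta(\varphi_i)$.

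The level of a product cell is the sum of the levels of its factors, so the filtered complex of $\varphi$ is the tensor product of the two complexes. One summand is the product of the two single cycles. Every other summand has a pair as a factor. On such a summand the map $\partial e\mapsto e$, $e\mapsto0$, tensored with the identity, is a contracting homotopy. It raises levels by at most $\delta:=\max_i\Delta(\varphi_i)$. Thus the map on total homology from level $t$ to level $t+\delta$ has rank at most one. $\square$

**Lemma 3.4** (Rules for $\Gamma$)

(a) If $n=1$, then $\Gamma(V)\le1$.

(b) If $V=V_1\times V_2$ on complementary sets of coordinates, then $\Gamma(V)\le\max\{\Gamma(V_1),\Gamma(V_2)\}$.

(c) If $V$ has codimension $m$ in a subspace $V'$, then $\Gamma(V)\le(m+1)\Gamma(V')$.

**Proof** (a) The convex hull of a feasible sublevel set at level $t$ lies in the one at level $t+1$.

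(b) For continuous piecewise linear $f_i$ this is Lemma 3.3. A continuous $f_i$ is the uniform limit of its piecewise linear interpolants. These have nonconvexity at most 1, because the interpolants of $\psi_i$ are convex. So the bound holds for continuous $f_i$.

In general put $f_i^N(s):=\min_{s'\in I_i}(f_i(s')+N|s-s'|)$. These functions are continuous and increase to $f_i$. They have nonconvexity at most 1, as one sees by applying the same regularization to $\psi_i$. Each feasible sublevel set of $F$ is the decreasing intersection of those of $\sum_if_i^N$. By (T4), the restriction maps in question are direct limits of zero maps.

(c) Write $V=\{x\in V'\mid Gx=0\}$, where $G$ has $m$ rows. Let $f$ equal $F$ on the part of the box in $V'$, which we may assume nonempty, and $+\infty$ elsewhere. Take $g(x)=Gx$ and $K=\{0\}$. Each $L_u$ is a separable objective on $V'$ of nonconvexity at most 1, so $\beta_j(u)\le\Gamma(V')$ for all $j$. Apply (2.1). $\square$

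A *circuit* of $A$ is a minimal linearly dependent set of columns, or equivalently a minimal support of a nonzero vector in $V=\ker A$. Let $c(A)$ be the largest size of a circuit, with $c(A)=0$ if there is none. The circuits define a matroid $M$, and $V$ is the product of its parts on the connected components of $M$. The projection of $V$ that forgets a set $C$ of coordinates has as its matroid the contraction $M/C$.

The *treedepth* of the empty graph is 0, and that of a disconnected graph is the largest treedepth of a component. The treedepth of a connected graph is one more than the least treedepth obtained by deleting a vertex. The *row graph* of $A$ joins two rows when some column is nonzero in both. We recall two known results.

**Lemma 3.5** (Longest circuits)

(a) (Seymour; see [11]) If $C$ is a largest circuit of a connected matroid $M$, then every circuit of $M/C$ has fewer than $|C|$ elements.

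(b) ([7]) The treedepth of a 2-connected graph is at most the length of its longest cycle.

We can now prove the main result of this section.

**Theorem 3.6** (Depth of separable programs in terms of circuits) For every real matrix $A$,

$$c(A)\le\Gamma(A)\le\min\{c(A)!\,,\ \operatorname{rank}A+1\}.$$

If $c(A)\ge1$, there is a program (S) with matrix $A$, continuous terms and nonconvexity at most 1 whose depth of order 0 is $c(A)$. One can add a single equation to it, keeping it feasible, whose dualization leaves a gap of at least $c(A)$.

**Proof** Lemma 3.4(a),(b) give $\Gamma(R^n)\le1$, and part (c) then gives the bound by the rank.

We show by induction on $c$ that $\Gamma(V)\le c!$ whenever all circuits have at most $c$ elements. By Lemma 3.4(a),(b) we may assume that the matroid is connected and has at least two elements; this also disposes of $c\le1$. Let $C$ be a largest circuit, and let $R^C$ be the space of vectors supported in $C$. Put

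$$V':=V+R^C=R^C\times V'',$$

where $V''$ is the projection of $V$ that forgets $C$. Since $V\cap R^C$ is a line, $V$ has codimension $|C|-1$ in $V'$. By Lemma 3.5(a), the circuits of $V''$ have at most $c-1$ elements. Hence

$$\Gamma(V)\le|C|\,\Gamma(V')\le c\,\max\{1,(c-1)!\}=c!\,.$$

For the lower bound define

$$\omega(t):=2\min\{t,1-t\},\qquad0\le t\le1 .$$

Since $0\le\omega\le1$, its nonconvexity is at most 1. Let $z\in V$ have a largest circuit $C$ as its support. For $i\in C$, let $I_i$ be the interval between $0$ and $z_i$, and let $f_i(x_i):=\omega(x_i/z_i)$. For $i\notin C$, let $I_i:=\{0\}$ and $f_i:=0$. With $b=0$ the feasible set is $\{tz\mid0\le t\le1\}$, and $F(tz)=|C|\,\omega(t)$. The depth of order 0 is $|C|$. After adding the equation $t=\tfrac12$, the primal value is $|C|$. The dual value is at most 0, by evaluation at $t=0$ and $t=1$. $\square$

Each step of this induction passes from order $k$ to orders as high as $k+|C|-1$. Thus even the bound on local minima uses (2.1) in the higher orders. Combining Theorems 3.2 and 3.6 gives the following characterization.

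**Corollary 3.7** (Characterization of uniformly shallow separable programs) Let $\mathcal A$ be a family of real matrices of arbitrary sizes. Consider all programs (S) with $A\in\mathcal A$ and nonconvexity at most 1. The following are equivalent.

(a) The circuits of the matrices in $\mathcal A$ have bounded size.

(b) The depths of order 0 are uniformly bounded.

(c) The depths of all orders are uniformly bounded.

(d) The gaps obtained by adding one linear equation that preserves feasibility, and dualizing it, are uniformly bounded.

For a generic matrix with more columns than rows we have $c(A)=\operatorname{rank}A+1$, so Theorem 3.6 gives $\Gamma(A)=c(A)$. One might therefore expect $\Gamma(A)$ always to be of order $c(A)$. Network flows show that this is false.

**Theorem 3.8** (Worst depth for nested constraints and for networks)

(a) The largest value of $\Gamma(A)$ over matrices whose row graph has treedepth at most $\tau$ is $2^\tau$.

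(b) Let $c\ge2$. Consider the node-arc incidence matrices of networks in which every cycle, disregarding directions, has at most $c$ arcs. The supremum of $\Gamma(A)$ over these matrices lies between $2^{\lfloor c/12\rfloor}$ and $2^c$. The lower bound already holds for the depth of order 0.

**Proof** (a) If $A$ has no rows, then $\Gamma(A)\le1$. If the row graph is disconnected, then $\ker A$ is a product and Lemma 3.4(b) applies. Deleting one row enlarges the kernel by at most one dimension, which costs a factor of at most 2 by Lemma 3.4(c). Induction gives $\Gamma(A)\le2^\tau$.

The equations $x_i=x_{i+1}$, $1\le i<2^\tau$, have as row graph a path on $2^\tau-1$ vertices, of treedepth $\tau$. They have a circuit of size $2^\tau$, so Theorem 3.6 shows that the bound is attained.

(b) The space of circulations is the product of the circulation spaces of the blocks of the network. The row graph of a block is its underlying simple graph. It either has at most two vertices or is 2-connected, so by Lemma 3.5(b) its treedepth is at most $c$. Part (a) gives the upper bound.

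For the lower bound let $h:=\lfloor c/12\rfloor$. If $h=0$, two parallel arcs suffice, so let $h\ge1$. In the complete bipartite graph $K_{3,6}$, call one node on the smaller side the *entry* and the other eight nodes *exits*. The first generation is a single copy of this graph. To form the next generation, identify each exit of the present one with the entry of a new copy. Stop after $h$ generations. Finally add a hub, and join it to the first entry and to every exit of the last generation.

A cycle avoiding the hub lies in one copy and has at most 6 arcs. A cycle through the hub has two hub arcs and passes through at most $2h-1$ copies, with at most 6 arcs in each. So every cycle has fewer than $12h\le c$ arcs.

Within each copy, direct all 18 arcs from one side to the other and give them a common positive flow. Choose the directions and amounts generation by generation so that flow is conserved at the identified nodes. Choose the directions and flows of the hub arcs in the same way. Conservation at the hub then follows from conservation at all other nodes. This defines a circulation $\bar x>0$.

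Take $b=0$, $I_e:=[0,\bar x_e]$ and $f_e(x_e):=\omega(t_e)$, where $t_e:=x_e/\bar x_e$. For a feasible $x$, define the *load* of a node of a copy as the average of $t_e$ over the arcs of that copy at the node. By conservation, the two loads at an identified node agree. The load at a neighbor of the hub equals $t_e$ on its hub arc.

In one copy write the values $t_e$ as $t_{ij}$, with $i=0,1,2$ and $j=1,\dots,6$, where $i=0$ is the entry. The loads are $r_i=\frac16\sum_jt_{ij}$ and $q_j=\frac13\sum_it_{ij}$. The sum $|t_{1j}-t_{0j}|+|t_{2j}-t_{0j}|$ is at most $6q_j$. Replacing each $t_{ij}$ by $1-t_{ij}$ shows that it is also at most $6(1-q_j)$. It is therefore at most $3\omega(q_j)$. Averaging over $j$, and using that $\omega$ has Lipschitz constant 2, we get

$$2\omega(r_0)-\omega(r_1)-\omega(r_2)\le2|r_1-r_0|+2|r_2-r_0|\le\sum_{j=1}^6\omega(q_j).$$

Thus the sum of $\omega$ over the loads of the exits is at least twice its value at the entry.

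Let $e_0$ be the hub arc at the first entry. Iterating through the $h$ generations, and keeping only the costs of the last hub arcs, gives

$$F(x)\ge2^h\,\omega(t_{e_0}).$$

Now $F(0)=F(\bar x)=0$. The hyperplane $t_{e_0}=\frac12$ separates these two feasible points, and $F\ge2^h$ on its feasible part. Hence the depth of order 0 is at least $2^h$. $\square$

**Remark 3.9** Over all real matrices with circuits of size at most $c$, where $c\ge2$, the supremum of $\Gamma(A)$ lies between $2^{\lfloor c/12\rfloor}$ and $c!$. We do not know whether the upper bound can be lowered to $2^{O(c)}$, as it can for networks. The results bound the height of an escape path. They make no claim about the work needed to find one.
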